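# A Short Proof of the Convex Hull Theorem for Uncapacitated Lot-Sizing with Sales and Safety Stocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Loparic, Pochet and Wolsey showed that the $(t,S,R)$ inequalities, together with the bounds on the variables, describe the convex hull of solutions of the uncapacitated lot-sizing problem with sales and safety stocks. We give a short proof of their theorem. As in the original, demands may have either sign, and the constant $M$ in the set-up constraints is assumed to be large. The objective is split into level sets, and each level is bounded by a single inequality. One rounding of the set-up variables then serves all levels at once. The only tools assumed are linear programming duality and the separating hyperplane theorem.

**Keywords:** lot-sizing, convex hull, mixed integer programming, duality, randomized rounding.

## 1 Introduction

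The convex hull of solutions of the classical uncapacitated lot-sizing problem was determined by Barany, Van Roy and Wolsey [1]. Other integrality proofs for that model use a dual algorithm [5], randomized rounding [3], or the geometric method of Zuckerberg [10], [2]. Loparic, Pochet and Wolsey [7] extended the description to a model, called $ULS^3$, in which sales are bounded decision variables and stocks have lower bounds. Theirs is the only proof of this more general theorem that we know. Following Lovász [8], it finds for each objective an inequality that is tight at all optimal solutions, by means of two exchange lemmas and a case analysis. Here we give a proof that needs no information about the structure of optimal solutions.

We first recall the model. Write $[t]=\{1,\dots,t\}$, $[0]=\emptyset$, $N=[n]$, $a(A)=\sum_{j\in A}a_j$ and $r^+=\max\{r,0\}$. In period $j\in N$, the variables are the production $x_j$, the set-up $y_j$, and the sales $v_j$, which may not exceed a given $u_j\ge0$. The initial stock is $L_0\ge 0$, and the stock at the end of period $t$ must be at least $L_t\ge 0$. Putting $d_t=L_t-L_{t-1}$ and eliminating the stocks gives formulation (F3) of [7]:

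$$x([t])\ \ge\ v([t])+d([t])\qquad (t\in N),\tag{1}$$

$$0\le v_j\le u_j,\qquad 0\le x_j\le My_j,\qquad 0\le y_j\le 1\qquad (j\in N).\tag{2}$$

Let $X$ be the set of points $(x,y,v)$ satisfying (1) and (2) with $y$ integral. The demands $d_t$ are arbitrary real numbers. That the problem is uncapacitated is expressed by the standing assumption

$$M>0\quad\text{and}\quad M\ge d([t])+u([t])\qquad (t\in N).\tag{3}$$

This covers every value $M>u(N)+\max_t L_t$, the range given in [7]. As in that paper, it is convenient to use the unsold amounts $w=u-v$.

Several ingredients of the proof are borrowed. The inequalities and the argument for their validity come from [7]. The proof there works with the sets $\{j:c_j=0\}$ and $\{j:p_j>0\}$, where $c$ and $p$ are the unit costs and prices, while we use all the level sets of $c$ and $p$. Integration over level sets is the device familiar from the Lovász extension [9]. Proving integrality by a rounding that preserves expected cost is the approach of Bertsimas, Teo and Vohra [3], and our rounding is a greedy placement of sets in the style of [10], [2]. The property it achieves also follows from the theory of totally balanced covering problems [4], [6], but we prove it directly. What we add is the reduction of $ULS^3$ to such a covering problem, through Proposition 2.1 and Lemma 2.3.

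Section 2 contains the whole proof. In Section 3 we observe that, for any one objective, $O(n^2)$ of the inequalities already give the optimal value.

## 2 The Convex Hull

An example shows the form in which we use the inequalities. Take $d=(2,-3,4)$ and $u=(1,1,1)$. Regard the potential sales of the periods in $R=\{2,3\}$ as demands, which can be cancelled through $w_2$ and $w_3$. The cumulative requirements are then $2,0,5$. Until a set-up occurs in $S=\{2,3\}$, they have to be met by $x_1+w_2+w_3$. Hence

$$x_1+w_2+w_3\ \ge\ 2+3(1-y_2-y_3)^+ .$$

Dropping the positive part gives the linear inequality $x_1+3y_2+3y_3\ge v_2+v_3+3$.

In general, for $R\subseteq N$ define

1. $D^R_t=d([t])+u(R\cap[t])$, for $0\le t\le n$;
2. $B^R_t=\max_{0\le\tau\le t}D^R_\tau$, for $0\le t\le n$, so that $B^R_0=0$;
3. $\delta^R_t=B^R_t-B^R_{t-1}\ge0$, for $1\le t\le n$.

The *$(t,S,R)$ inequalities* are

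$$x([t]\setminus S)+\sum_{j\in S}\bigl(B^R_t-B^R_{j-1}\bigr)y_j\ \ge\ v(R)+d([t]),\tag{4}$$

for all $t\in N$ and $S,R\subseteq[t]$ with $\delta^R_t>0$. In the notation of [7], the coefficient of $y_j$ is $\tilde b^R_{jt}$, and $\delta^R_t>0$ is the condition $t=\theta(R,t)$.

For arbitrary $S,R\subseteq N$, put

$$G(S,R,y)=\sum_{i=1}^n\delta^R_i\,\bigl(1-y(S\cap[i])\bigr)^+ .$$

When $y\in\{0,1\}^n$, the factor multiplying $\delta_i^R$ is $1$ before the first set-up in $S$ and $0$ from then on. The sum telescopes, and so

$$G(S,R,y)=\max\{D^R_\tau:\ 0\le\tau\le n,\ y(S\cap[\tau])=0\}\qquad\text{for } y\in\{0,1\}^n.\tag{5}$$

**Proposition 2.1** *A point satisfying (2) satisfies all the inequalities (4) if and only if*

$$x(N\setminus S)+w(R)\ \ge\ G(S,R,y)\qquad\text{for all }S,R\subseteq N.\tag{6}$$

*Every point of $X$ satisfies (6), and hence (4).*

**Proof.** In (4) we have $d([t])+u(R)=B^R_t=\sum_{i=1}^t\delta^R_i$ and $B^R_t-B^R_{j-1}=\sum_{i=j}^t\delta^R_i$. So (4) can be written as

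$$x([t]\setminus S)+w(R)\ \ge\ \sum_{i=1}^t\delta^R_i\,\bigl(1-y(S\cap[i])\bigr).\tag{7}$$

This follows from (6) applied to the sets $S\cup(N\setminus[t])$ and $R$.

Conversely, let $S,R\subseteq N$. If $G(S,R,y)=0$, then (6) is trivial. Otherwise let $t$ index the last positive term of $G(S,R,y)$. Then $\delta^R_t>0$, and $y(S\cap[i])<1$ for all $i\le t$. Thus $G(S,R,y)$ is the right-hand side of (7) for the triple $(t,S\cap[t],R\cap[t])$, and (6) follows because $x,w\ge0$.

Finally let $(x,y,v)\in X$, and let $\tau$ attain the maximum in (5). Nothing is produced in $S\cap[\tau]$, so by (1)

$$x(N\setminus S)+w(R)\ \ge\ x([\tau])+w(R\cap[\tau])\ \ge\ d([\tau])+v(R\cap[\tau])+w(R\cap[\tau])\ =\ D^R_\tau .\qquad\blacksquare$$

**Theorem 2.2** (Loparic, Pochet and Wolsey [7, Theorem 2.2]) *Let $d\in\mathbb R^n$ and $u\in\mathbb R^n_+$, and let $M$ satisfy (3). Then $\operatorname{conv}(X)$ is the polytope $P$ defined by (2) and (4).*

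The proof uses two lemmas. Fix $c,p\in\mathbb R^n_+$, and define, for $\lambda\ge0$ and $y\in[0,1]^n$,

$$S_\lambda=\{j:c_j\le\lambda\},\qquad R_\lambda=\{j:p_j>\lambda\},\qquad g(y)=\int_0^\infty G(S_\lambda,R_\lambda,y)\,d\lambda .$$

The integrand is a non-negative step function, and we allow $g(y)=+\infty$. The first lemma says that integral set-ups $y$ can be completed to a solution at cost at most $g(y)$. The second provides a rounding of fractional set-ups that preserves $g$ on average.

**Lemma 2.3** *If $y\in\{0,1\}^n$ and $g(y)<\infty$, there is a point $(x,y,v)\in X$ with $cx+pw\le g(y)$.*

**Proof.** Consider the linear program of minimizing $cx+pw$ subject to

$$x([t])+w([t])\ge d([t])+u([t])\ \ (t\in N),\qquad 0\le w\le u,\qquad x\ge0,\qquad x_j=0\text{ if }y_j=0 .$$

Its first $n$ constraints are (1). Give them multipliers $\alpha_t\ge0$, and put $\pi_j=\alpha_j+\dots+\alpha_n$. The best multiplier for $w_j\le u_j$ is then $(\pi_j-p_j)^+$, so the dual is

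$$\max\Bigl\{\sum_{j=1}^n\bigl(d_j\pi_j+u_j\min\{\pi_j,p_j\}\bigr):\ \pi_1\ge\dots\ge\pi_n\ge0,\ \ \pi_j\le c_j\text{ if }y_j=1\Bigr\}.$$

It has the feasible solution $\pi=0$.

For any feasible $\pi$ and any $\lambda\ge0$, the set $\{j:\pi_j>\lambda\}$ is an initial interval $[\tau(\lambda)]$. A period $j$ in this interval with $y_j=1$ has $c_j\ge\pi_j>\lambda$. Hence $y(S_\lambda\cap[\tau(\lambda)])=0$. Writing each number $r\ge 0$ as $\int_0^\infty\mathbf 1_{\{r>\lambda\}}\,d\lambda$ and using (5), we get

$$\sum_{j=1}^n\bigl(d_j\pi_j+u_j\min\{\pi_j,p_j\}\bigr)=\int_0^\infty D^{R_\lambda}_{\tau(\lambda)}\,d\lambda\ \le\ g(y).$$

By duality, the primal has a feasible solution of value at most $g(y)$. Replace each $x_j$ by $\min\{x_j,M\}$. This does not increase the cost, and by (3) it preserves feasibility. With $v=u-w$ we obtain a point of $X$. ∎

**Lemma 2.4** *For every $y\in[0,1]^n$ there is a random vector $Y\in\{0,1\}^n$ with $\mathbb E\,Y=y$ such that, for all $\lambda\ge0$ and $0\le t\le n$,*

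$$\Pr\bigl(Y(S_\lambda\cap[t])=0\bigr)=\bigl(1-y(S_\lambda\cap[t])\bigr)^+.\tag{8}$$

**Proof.** We define $Y_1,\dots,Y_n$ in turn on a finite probability space. For $t=0$, (8) is trivial. Suppose that $Y_1,\dots,Y_{t-1}$ have been defined and that (8) holds for $t-1$.

The events $A_\lambda=\{Y(S_\lambda\cap[t-1])=0\}$ are nested, so the outcomes can be listed in such a way that every $A_\lambda$ is an initial segment. Let $F$ be an initial segment of probability $y_t$, splitting one outcome in two if necessary. Let $Y_t$ be the indicator of $F$.

If $t\notin S_\lambda$, neither side of (8) changes from $t-1$ to $t$. If $t\in S_\lambda$, the event in (8) is $A_\lambda\setminus F$. One of $A_\lambda$ and $F$ contains the other, so this event has probability

$$\bigl(\Pr(A_\lambda)-y_t\bigr)^+=\bigl(1-y(S_\lambda\cap[t])\bigr)^+.\qquad\blacksquare$$

**Proof of Theorem 2.2.** Proposition 2.1 gives $\operatorname{conv}(X)\subseteq P$. Let $(x^*,y^*,v^*)\in P$. As $X$ is compact, it suffices by the separating hyperplane theorem to show that

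$$\min_X\varphi\ \le\ \varphi(x^*,y^*,v^*)\tag{9}$$

for every function $\varphi(x,y,v)=cx+fy+pw$ with $c,f,p\in\mathbb R^n$.

We may assume that $c,p\ge0$. Indeed, form $\varphi'$ from $\varphi$ by substituting $My_j$ for $x_j$ when $c_j<0$, and $u_j$ for $w_j$ when $p_j<0$. By (2), $\varphi'\le\varphi$ on $P$. The same substitutions, applied to a point of $X$, raise production and lower sales. They therefore keep the point in $X$, and so $\min_X\varphi\le\min_X\varphi'$. Thus (9) for $\varphi'$ implies (9) for $\varphi$. Up to a constant, $\varphi'$ has the same form as $\varphi$, with $c,p\ge0$.

Integrating (6) over the pairs $(S_\lambda,R_\lambda)$ gives

$$cx^*+pw^*=\int_0^\infty\bigl(x^*(N\setminus S_\lambda)+w^*(R_\lambda)\bigr)\,d\lambda\ \ge\ g(y^*).$$

In particular $g(y^*)$ is finite. Let $Y$ be the random vector of Lemma 2.4 for $y^*$. By (8), $\mathbb E\,G(S_\lambda,R_\lambda,Y)=G(S_\lambda,R_\lambda,y^*)$ for every $\lambda$, and hence

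$$\mathbb E\,\bigl(g(Y)+fY\bigr)=g(y^*)+fy^*.$$

So some $y\in\{0,1\}^n$ has $g(y)+fy\le g(y^*)+fy^*<\infty$. Lemma 2.3 now gives a point $(x,y,v)\in X$ with

$$\varphi(x,y,v)\ \le\ g(y)+fy\ \le\ g(y^*)+fy^*\ \le\ \varphi(x^*,y^*,v^*).$$

This proves (9). ∎

## 3 Extensions

The proof also shows which inequalities a given objective needs. They are found by sorting the unit costs and prices.

**Corollary 3.1** *Assume (3). Let $c,f,p\in\mathbb R^n$, and define $S_\lambda$ and $R_\lambda$ as above. The maximum of $pv-cx-fy$ over $X$ equals its maximum subject to (2) and those inequalities (4) whose triple has the form $(t,S_\lambda\cap[t],R_\lambda\cap[t])$ with $\lambda\ge0$. There are at most $n(2n+1)$ such inequalities.*

**Proof.** The inequalities are valid for $X$. In the other direction, the proof of (9) uses only (2), and (6) for the pairs $(S_\lambda,R_\lambda)$. These pairs do not change when negative entries of $c$ and $p$ are replaced by zero, and the proof of Proposition 2.1 derives (6) for them from the listed inequalities. Finally, the pair changes only when $\lambda$ reaches some $c_j$ or $p_j$, so there are at most $2n+1$ pairs. ∎

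The corollary concerns the optimal value only: we do not claim that every optimal solution of this smaller linear program lies in $\operatorname{conv}(X)$. Nor does our argument give a combinatorial separation algorithm for (4) when demands have arbitrary signs, a case left open in [7].
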